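\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Aff}{\mathcal{A}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\dotp}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Two Modes Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Transposition Is Complete for Work-Preserving Operations of Bounded Degree}

\begin{abstract}
A program that applies a matrix to a vector can be rewritten to apply the transpose, at essentially the same cost.
Radul, Paszke, Frostig, Johnson and Maclaurin build reverse-mode automatic differentiation on this fact, and ask which other matrix operations can be performed on the code of an arbitrary linear function.
Is there a second trick like transposition?

Among polynomial operations of bounded degree, there is not.
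We work in their language Linear A, over exact reals, with primitives $+,-,\times,\div,\sin,\cos,\exp$.
Suppose an operation of degree $d$ can be applied to every program, by any method, so that work $W$ becomes at most $cW$ plus a constant.
We prove that the operation can then be computed by $2^{O(c+1)}d^2$ calls to the unmodified program and its transpose, joined by fixed polynomial arithmetic.
This bound on the calls is independent of the dimensions of the matrix, although the cost of the joining arithmetic is not.
The proof uses no complexity-theoretic assumption.

In the same model, we give a normal form for work-preserving linear operations, and show that an einsum preserves work exactly when its index graph is a forest.
We also show that every work-preserving polynomial differential operator of bounded order and degree reduces to boundedly many nested forward and reverse passes.
\end{abstract}

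\maketitle

\section{Introduction}

The Jacobian of a large program is rarely written down.
Automatic differentiation (AD) represents it by another program, which multiplies it by a vector, and anything else we want from the Jacobian has to be obtained from that program.

One way to proceed is to call it.
Given a program for $M$, two calls apply $M^2$, and we never need to look at the code.
Another way is to rewrite it.
Radul et al.~\cite{yolo} define a language, Linear A, in which every linear function can be mechanically transposed without increasing its amortized work, and they recover reverse mode from forward mode this way.
Here access to the code matters: applying the transpose of an $n\times n$ matrix takes $n$ calls to the original program, but only one run of the rewritten one.

What else does access to the code buy?
Radul et al.\ close by asking whether other matrix operations can be made into universal code transformations~\cite[Section 10]{yolo}.
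There are many candidates, such as squaring the entries, keeping a triangular part, or transposing one tensor factor.
An efficient transformation for any of them would amount to a new mode of AD.
Ruling one out requires a lower bound against all programs, because a transformation may emit code that bears no resemblance to its input.

We answer the question for all polynomial operations of bounded degree at once.
If such an operation can be implemented with constant-factor overhead, then it can be implemented with constant-factor overhead by a library that only calls the program and its transpose.
The proof goes through one invariant of the operation, the rank of its gradient with respect to the matrix.
High rank forces every implementation to be slow on some program.
Low rank tells us which calls to make.

All our results concern exact real arithmetic with the primitives $+,-,\times,\div,\sin,\cos,\exp$.
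Overhead is measured up to an additive constant, which may depend on the operation and its dimensions.
In this setting:
\begin{itemize}
\item We show that an analytic operation with overhead $c$ has gradients of rank $2^{O(c+1)}$ (Section~\ref{sec:rank}).
\item We show that a polynomial operation of degree $d$ whose gradients have rank at most $r$ can be computed, on every input, by $O(rd^2)$ calls and transposed calls (Section~\ref{sec:reconstruction}).
\item We conclude that transposition is complete for work-preserving polynomial operations of bounded degree, and describe the linear operations and the einsums among them explicitly (Section~\ref{sec:completeness}).
\item We extend completeness from Jacobians to derivatives of any fixed order (Section~\ref{sec:higher}).
\end{itemize}
For operations that are not polynomial we obtain less: at generic matrices, a bounded number of calls determines the result locally, but we do not show how to find those calls.
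In particular, we do not settle matrix inversion.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Algebraic Tools}

Our lower bound rests on two classical theorems.
The first combines Strassen's degree bound~\cite{strassen-degree} with the theorem of Baur and Strassen~\cite{baur}; see also~\cite[Chapters 7 and 8]{bcs}.

\begin{theorem}[Baur and Strassen]
\label{thm:bs}
Suppose a polynomial $T$ is computed from its variables and complex constants by $s$ operations $+,-,\times,\div$.
If an affine subspace meets the complex graph of $\nabla T$ in a finite set, then that set has at most $2^{3s}$ points.
\end{theorem}

The second is a special case of~\cite[Theorem 3]{ax}.

\begin{theorem}[Ax]
\label{thm:ax}
Let $f_1,\dots,f_t$ be germs of holomorphic functions at a point of $\Cx^N$, linearly independent over $\mathbb{Q}$ modulo constants.
Then $\Cx(f_1,\dots,f_t,e^{f_1},\dots,e^{f_t})$ has transcendence degree over $\Cx$ at least $t$ plus the generic rank of the Jacobian of $(f_1,\dots,f_t)$.
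\end{theorem}

\subsection{Geometric Tools}

The rank of a continuous matrix-valued function is locally constant on a dense open set.
By the \emph{rank theorem}, a smooth map whose Jacobian has constant rank near a point is linear in suitable smooth local coordinates.
For an analytic map the coordinates can be chosen analytic.

We also use three facts about semialgebraic sets~\cite{bcr,dries}.
Any set defined by a first-order formula over the ordered field $\R$ is semialgebraic.
From a semialgebraic family of non-empty sets, one can choose an element of each by a semialgebraic function.
A semialgebraic function on $\R^N$ is analytic on a dense open set.

\section{Notation Reference}

\textbf{Angle brackets} denote the dot product, so $\dotp{G}{M}=\sum_{ij}G_{ij}M_{ij}$ for matrices.

The \textbf{work} of a program $P$ is $\W[P]$.
Its \textbf{matrix} is $M_P(x)$, where $x$ stands for its non-linear inputs.

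The letter $c$ is a \textbf{multiplicative overhead}.
The letters $\beta,\beta',\dots$ are \textbf{additive constants}, which never depend on the program being transformed.

\textbf{Logarithms} are to base 2, and $\kappa=10560$ is an absolute constant that we have not tried to reduce.

\section{Language}
\label{sec:language}

\subsection{Programs}

We recall what we need of Linear A~\cite{yolo}.
It is a first-order language with no branching or recursion, in which each value is marked linear or non-linear.
Non-linear values are built from non-linear inputs and real literals by primitives.
Linear values can be added, copied, discarded, and scaled by non-linear values.
Each scalar primitive, addition, scaling or discard costs one unit of work, and copying is free.

Radul et al.\ leave the list of primitives open-ended.
We fix it to be $+,-,\times,\div,\sin,\cos,\exp$.
A program is \emph{defined} at an input if it does not divide by zero there.

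An \emph{$m\times n$ program} $P$ has $n$ linear scalar inputs, any number of non-linear inputs $x$, and exactly $m$ scalar results, all linear.
It computes $v\mapsto M_P(x)v$ for a matrix $M_P(x)$.
We use three facts from~\cite[Sections 4--7]{yolo}.
\begin{itemize}
\item \emph{Erasure} makes every value non-linear without changing results or work.
After inlining, a program of work $W$ is therefore a sequence of at most $W$ scalar primitives.
\item \emph{Forward mode} produces a well-typed linear function for a Jacobian, at a constant factor in work.
\item \emph{Unzipping and transposition} turn $P$ into an $n\times m$ program $P^T$ with matrix $M_P(x)^T$ and work at most $\W[P]+m$.
\end{itemize}
Conversely, $M_P(x)$ is the Jacobian of the erasure of $P$ with respect to $v$.
Statements about the matrices of arbitrary programs are thus also statements about arbitrary Jacobians.

\subsection{Operations and Overhead}

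An \emph{operation} is a real-analytic map $\Phi(M,z)$ from an open set $D\subseteq\R^{m\times n}\times\R^\ell$ to some $\R^o$.
We call $z$ the side input.
A map $\varphi$ from matrices to matrices gives the operation $\Phi(M,z)=\varphi(M)z$; for example, transposition is $M^Tz$.
An operation is \emph{polynomial of degree $d$} if $D$ is the whole space and its components are polynomials of total degree at most $d$ in $(M,z)$.
We ignore operations that do not depend on $M$.

\begin{definition}[Overhead]
\label{def:overhead}
An operation $\Phi$ has \emph{overhead} $c\ge 0$ if there is a constant $\beta$ with the following property.
For every $m\times n$ program $P$ there is a program $Q$ with
\[ \W[Q]\le c\,\W[P]+\beta \]
that is defined and returns $\Phi(M_P(x),z)$ whenever $P$ is defined at $x$ and $(M_P(x),z)\in D$.
A family of operations, of varying dimensions, is \emph{work-preserving} if all its members have a common overhead $c$.
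\end{definition}

The definition is generous to the implementer.
The program $Q$ need not resemble $P$, need not be computable from $P$, and may have any code size.
The constant $\beta$ may grow arbitrarily fast with the dimensions.
Every polynomial operation has overhead $n$, since $n$ calls recover the whole matrix.
The question is whether the overhead can stay bounded as the dimensions grow.

\subsection{Wrappers}

\begin{definition}[Wrapper]
A \emph{wrapper} for $\Phi$ is a fixed straight-line computation that starts from $z$ and real constants, and returns $\Phi(M,z)$ for all $M$ and $z$.
Its steps are $+,-,\times$ and \emph{calls}.
A call takes a vector of earlier values and multiplies it by $M$ or by $M^T$.
\end{definition}

\begin{lemma}
\label{lem:easy}
An operation that has a wrapper with $q$ calls has overhead $q$.
If it is linear in $z$, then at overhead $2q$ the emitted program can also be typed as linear in $z$.
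\end{lemma}

\begin{proof}
Implement each call by the erasure of $P$ or of $P^T$.
The remaining work does not depend on $P$.
For the second statement, differentiate the wrapper in forward mode with respect to $z$, at $z=0$.
By linearity this derivative is $\Phi(M,\cdot)$ itself.
The derivative of a call is the same call on the tangent, which we implement by $P$ or $P^T$ without erasure.
\end{proof}

Neither kind of call can replace the other.
After fewer than $n$ calls to $M$, some $w\ne0$ is orthogonal to all the vectors supplied.
Then $M+zw^T$ gives the same answers as $M$, but changes $M^Tz$ whenever $z\neq0$.

\section{Rank}
\label{sec:rank}

Fix a vector $u\in\R^o$.
The gradient of the scalar $\dotp{u}{\Phi(M,z)}$ with respect to $M$ is an $m\times n$ matrix.
We define the \emph{rank} of $\Phi$ to be
\[ \rho(\Phi)=\max_{M,z,u}\ \rank\,\nabla_M\dotp{u}{\Phi(M,z)}. \]
By the chain rule, each call in a wrapper contributes one outer product to this gradient.
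So a wrapper needs at least $\rho(\Phi)$ calls.
In this section we show that rank also obstructs implementations that read the code.
The reason is that an operation of rank $R$ can be made to take the trace of an $R\times R$ matrix.

\subsection{Details}

\subsubsection{Transcendental Primitives}
Theorem~\ref{thm:bs} does not allow $\sin$, $\cos$ or $\exp$.
We first check that they cannot help to compute a polynomial.

\begin{lemma}
\label{lem:freeze}
Suppose a sequence of $s$ primitives is defined at $x_0\in\R^N$ and computes a polynomial $T$ near $x_0$.
Then $T$ can be computed by at most $s$ operations $+,-,\times,\div$.
\end{lemma}

\begin{proof}
We show that each $\sin$, $\cos$ and $\exp$ can be replaced by its value at $x_0$.
Regard all values as holomorphic germs at $x_0$, and express $\sin$ and $\cos$ through complex exponentials.
Let $f_1,\dots,f_t$ be the arguments of all the exponentials, and put $g_j=e^{f_j}$.
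Let $(f_i)_{i\in I}$ be a maximal subfamily that is linearly independent over $\mathbb{Q}$ modulo constants.
For a suitable integer $e\ge1$, put
\[ \eta_i=\exp\big((f_i-f_i(x_0))/e\big), \qquad i\in I, \]
so that every $g_j$ is $g_j(x_0)$ times a Laurent monomial in the $\eta_i$.
All values of the program then lie in the field $\Cx(x,\eta)$.

We claim that the $N+|I|$ germs $x,\eta$ are algebraically independent.
Choose non-zero $\alpha_1,\dots,\alpha_N\in\Cx$ so that the $f_i$ $(i\in I)$ and the $\alpha_lx_l$ together remain independent modulo constants.
Each successive choice has to avoid only countably many values.
The enlarged family has Jacobian rank $N$, so by Theorem~\ref{thm:ax} it generates, with its exponentials, a field of transcendence degree at least $|I|+2N$.
That field lies in $\Cx(x,\eta,e^{\alpha_1x_1},\dots,e^{\alpha_Nx_N})$, which has only $|I|+2N$ generators.
The claim follows.

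Since no divisor vanishes at $x_0$, every value of the program is a rational function of $(x,\eta)$ that is regular at $(x_0,1)$.
On such functions, substituting $\eta=1$ is a ring homomorphism, well defined by the claim.
It fixes $T$, sends each $g_j$ to the constant $g_j(x_0)$, and preserves values at $x_0$, so divisors stay non-zero.
Applying it to every value gives the required computation.
\end{proof}

\subsubsection{A Program with an Expensive Trace}
We need a sparse dataflow graph with many long paths that barely overlap.
We use an alternating construction of the kind introduced by Hesse~\cite{hesse}.

Let $h\ge2$ be even, and put $R=h^{11}$.
The graph has layers $0,\dots,h$, each a copy of $(\mathbb{Z}/h^3\mathbb{Z})^3$.
An edge into an odd layer adds $(a,0,a^2)$, and an edge into an even layer adds $(0,b,b^2)$, where the labels $a,b$ range over $\{0,\dots,h-1\}$.
A \emph{route} is a path from layer $0$ to layer $h$ that uses the same label $a$ at every odd step and the same label $b$ at every even step.
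There are $R$ edges and $R$ routes.
Let $B$ be the $R\times R$ incidence matrix, with a row for each route and a column for each edge.

\begin{lemma}
\label{lem:graph}
Each route is the only path between its endpoints, and $B$ has a non-singular square submatrix $B'$ with
$\log|\det B'|\ge R(\log h-17)/16$.
\end{lemma}

\begin{proof}
Consider a path with labels $a_1,b_1,\dots,a_{h/2},b_{h/2}$ that has the same endpoints as a route with labels $a,b$.
Each coordinate of the total displacement is an integer in $[0,h^3)$, so the following hold over the integers:
\[ \sum a_i=\tfrac h2a,\qquad \sum b_i=\tfrac h2b,\qquad \sum(a_i^2+b_i^2)=\tfrac h2(a^2+b^2). \]
Hence $\sum(a_i-a)^2+\sum(b_i-b)^2=0$, and the path is the route.

Each route has $h$ edges.
Each edge lies on $h$ routes, one for each value of the other label.
Two edges of a route determine it.
If they have opposite parity, they display both labels.
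If they have the same parity, they display one label, and the displacement between them gives the other.
So each row of $BB^T$ has $h$ on the diagonal, $h(h-1)$ ones, and zeros elsewhere.

The eigenvalues of $BB^T$ are therefore non-negative, with mean $h$ and mean square at most $2h^2$.
Suppose $t$ of them are at least $h/2$.
Those sum to at least $Rh/2$, so Cauchy--Schwarz gives $(Rh/2)^2\le t\cdot2Rh^2$, that is, $t\ge R/8$.
The $t$-th elementary symmetric function of the eigenvalues is thus at least $(h/2)^{R/8}$.
By Cauchy--Binet it equals the sum of the squares of the $t\times t$ minors of $B$, of which there are at most $4^R$.
Take $B'$ to attain the largest.
\end{proof}

\begin{lemma}
\label{lem:trace}
For every $\nu\ge1$ there is a division-free $R\times R$ program, of work at most $5R\nu$, whose trace cannot be computed on any non-empty open set by fewer than $R\nu(\log h-17)/48$ primitives.
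\end{lemma}

\begin{proof}
Take a non-linear input $x_e$ for each edge $e$, and $w_\pi$ for each route $\pi$.
Index the linear inputs and results by routes.
Add input $\pi$ into the first vertex of $\pi$.
Along each edge $e$, scale the value at the tail by $x_e$ and add it into the head.
Result $\pi$ is $w_\pi$ times the value at the last vertex of $\pi$.
This takes work at most $4R$.
By uniqueness of paths, the trace of its matrix is
\[ \sum_\pi w_\pi\prod_{e\in\pi}x_e. \]
Our program is the sum of $\nu$ copies of this one, which share their linear inputs and have disjoint non-linear inputs.
Its work is at most $5R\nu$.
Let $T$ be its trace.

Intersect the graph of $\nabla T$ with the following affine conditions, in each copy.
Every $w_\pi$ equals $1$; $x_e=1$ unless $e$ is a column of $B'$; and the coordinate holding $\partial T/\partial w_\pi$ equals $1$ for each row $\pi$ of $B'$.
What remains in each copy is the square system
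\[ \prod_e x_e^{B'_{\pi e}}=1 \quad\text{for each row $\pi$ of $B'$}. \]
Every unknown occurs in some equation, so none can be zero.
By the Smith normal form, the system has exactly $|\det B'|$ complex solutions.
The intersection therefore has $|\det B'|^\nu$ points.
If $s$ primitives compute $T$, then Lemma~\ref{lem:freeze} and Theorem~\ref{thm:bs} give $3s\ge\nu\log|\det B'|$.
\end{proof}

\subsection{Formalization}

We isolate the reduction, because Section~\ref{sec:higher} uses it again.

\begin{lemma}
\label{lem:extract}
Let $G$ be an $m\times n$ matrix, and let $c,\beta\ge0$.
Suppose that for every division-free $m\times n$ program $P$ there is a scalar-valued program $Q(\varepsilon,x)$, defined whenever $\varepsilon=0$, such that
\[ \W[Q]\le c\,\W[P]+\beta \qquad\text{and}\qquad \partial_\varepsilon Q(0,x)=\dotp{G}{M_P(x)}. \]
Then $\rank G\le2^{\kappa(c+1)}$.
\end{lemma}

\begin{proof}
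We may assume $\rank G\ge2^{11}$.
Let $h$ be the largest even integer with $R=h^{11}\le\rank G$, so that $\rank G<(2h)^{11}$.
Choose an $m\times R$ matrix $S$ and an $R\times n$ matrix $S'$ with $S'G^TS=I_R$.
Let $N(x)$ be the matrix of the program in Lemma~\ref{lem:trace}, with $x$ now standing for all its non-linear inputs, and let $P$ apply $SN(x)S'$.
Then $\W[P]\le5R\nu+\beta'$, with $\beta'$ independent of $\nu$, and
\[ \dotp{G}{M_P(x)}=\tr\big(S'G^TS\,N(x)\big)=\tr N(x). \]

Inline $Q$ and differentiate it in forward mode with respect to $\varepsilon$, at $\varepsilon=0$.
Each primitive and its tangent take at most four primitives.
So $20cR\nu+\beta''$ primitives compute $\tr N$, with $\beta''$ independent of $\nu$.
Comparing with Lemma~\ref{lem:trace} and letting $\nu\to\infty$ gives $\log h\le960c+17$.
Hence $\log\rank G\le11(960c+18)\le\kappa(c+1)$.
\end{proof}

\begin{theorem}
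\label{thm:rank}
\textbf{Cheap operations have low rank.}
If an analytic operation $\Phi$ has overhead $c$, then $\rho(\Phi)\le2^{\kappa(c+1)}$.
\end{theorem}

\begin{proof}
Let $G$ be the gradient of $\dotp{u}{\Phi(\cdot,z_*)}$ at $M_*$, for any $u$ and any $(M_*,z_*)\in D$.
Given a division-free $P$, form the program with matrix $M_*+\varepsilon M_P(x)$, where $\varepsilon$ is a new non-linear input.
This adds $O(mn)$ work.
Apply Definition~\ref{def:overhead} to that program, set $z=z_*$, and take the dot product of the result with $u$.
By the chain rule, this gives a program $Q$ as in Lemma~\ref{lem:extract}.
\end{proof}

\section{Reconstruction}
\label{sec:reconstruction}

We now turn a bound on rank into a wrapper.
The difficulty is one of circularity.
If the gradient at $M$ is $\sum_i a_ib_i^T$, then the natural calls to make are $Mb_i$ and $M^Ta_i$.
But $a_i$ and $b_i$ depend on $M$, which we do not know.

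We get around this by making the calls that would be right for some \emph{other} matrix consistent with what we have seen.
They need not determine our result, but they lower its degree as a polynomial in what remains unknown.
After $d$ rounds the result is determined.

It costs nothing to argue slightly more generally.
Let $X$ be a linear space of real polynomials on $\R^N$, of degree at most $k$, where $k\ge1$.
A \emph{probe} of $p\in X$ at a point $y$ returns $p(y)$ and $\nabla p(y)$.
For a finite set $Y$ of points, write
\[ K(Y)=\{\delta\in X:\ \delta(y)=0\text{ and }\nabla\delta(y)=0\text{ for all }y\in Y\} \]
for the perturbations that probes at $Y$ cannot see.
An \emph{$r$-point functional} on $X$ is one of the form $\delta\mapsto\sum_{i=1}^r\lambda_i\,\delta(y_i)$.

Matrices are the case $k=2$ in which $X$ consists of the forms $p(a,b)=a^TMb$.
A probe then amounts to the two calls $Mb$ and $M^Ta$, and $\dotp{G}{\cdot}$ is an $r$-point functional exactly when $\rank G\le r$.

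\subsection{Details}

\subsubsection{From Gradients to Certificates}
Low rank is a first-order statement.
The next lemma turns it into an exact one.

\begin{lemma}
\label{lem:flat}
Let $\Aff\subseteq X$ be an affine subspace with direction space $K$.
Let $F$ be a smooth map from an open subset of $\Aff$ to $\R^o$, and put $\psi(p,u)=\dotp{u}{F(p)}$.
Suppose that near $(p_*,u_*)$ the Hessian of $\psi$ has constant rank, and
\begin{equation}
\label{eq:points}
\partial_p\psi(p,u)\,\delta=\sum_{i=1}^r\lambda_i(p,u)\,\delta\big(y_i(p,u)\big)\qquad\text{for all }\delta\in K,
\end{equation}
with $\lambda_i$ and $y_i$ smooth.
Let $Y=\{y_i(p_*,u_*)\}$.
Then $F(p_*+\delta)=F(p_*)$ for all sufficiently small $\delta\in K\cap K(Y)$.
\end{lemma}

\begin{proof}
Fix $\delta\in K\cap K(Y)$, and differentiate~\eqref{eq:points} at $(p_*,u_*)$ in any direction of $K\times\R^o$.
Every resulting term contains $\delta(y_i)$ or $\nabla\delta(y_i)$, so the derivative is zero.
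Thus $(\delta,0)$ lies in the kernel of the Hessian of $\psi$ at $(p_*,u_*)$.

Now apply the rank theorem to $\nabla\psi$.
Locally its image is a manifold $Z$, and its fiber through $(p_*,u_*)$ is a connected manifold $L$.
At each point of $L$, the tangent space of $L$ is the kernel of the Hessian.
Since the Hessian is symmetric, this kernel is the orthogonal complement of its image.
That image is the tangent space of $Z$ at $\nabla\psi(p_*,u_*)$, whichever point of $L$ we took.
So $L$ has a constant tangent space, and is an open piece of an affine subspace.
In particular $L$ contains $(p_*+\delta,u_*)$ for small $\delta\in K\cap K(Y)$.
Finally, $F=\nabla_u\psi$ is part of $\nabla\psi$, so it is constant on $L$.
\end{proof}

\subsubsection{From Certificates to Progress}

\begin{lemma}
\label{lem:drop}
Let $F:X\to\R^o$ be a polynomial map such that $\delta\mapsto\dotp{u}{\partial F(p)\,\delta}$ is an $r$-point functional for all $p$ and $u$.
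Suppose $F$ has degree at most $e\ge1$ on an affine subspace $\Aff$ with direction space $K$.
Then there is a set $Y$ of at most $r$ points such that, for every $p\in\Aff$, the map $F$ has degree at most $e-1$ on $p+(K\cap K(Y))$.
\end{lemma}

\begin{proof}
Choose $\lambda_i$ and $y_i$ satisfying~\eqref{eq:points} as semialgebraic functions on $\Aff\times\R^o$.
On a dense open set they are smooth and the Hessian of $\psi$ has locally constant rank.
Apply Lemma~\ref{lem:flat} at a point $(p_*,u_*)$ of that set.
Since $F$ is polynomial, it is constant on all of $p_*+(K\cap K(Y))$.

The homogeneous part of degree $e$ of $\delta\mapsto F(p+\delta)$, as a map on $K$, is the same for every $p\in\Aff$.
Taking $p=p_*$ shows that it vanishes on $K\cap K(Y)$.
\end{proof}

\subsection{Formalization}

\begin{theorem}
\label{thm:reconstruct}
\textbf{Low-rank polynomial operations need few probes.}
Let $\Phi:X\times\R^\ell\to\R^o$ be polynomial of total degree at most $d$, where $d\ge1$.
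Suppose $\delta\mapsto\dotp{u}{\partial_p\Phi(p,z)\,\delta}$ is an $r$-point functional for all $p$, $z$ and $u$.
Then:
\begin{enumerate}
\item For every $(p,z)$, the value $\Phi(p,z)$ is determined by $z$ and $d$ rounds of $r$ probes of $p$.
The points of each round are semialgebraic functions of $z$ and the earlier rounds.
\item There is a straight-line computation, using only constants, $+,-,\times$ and at most $krd^2$ probes, that returns $\Phi(p,z)$ for every $(p,z)$.
\end{enumerate}
\end{theorem}

Claim 1 allows the procedure to branch and to solve equations between rounds.
Linear A can do neither, which is why we need Claim 2.

\begin{proof}[Proof of Claim 1]
Let $Y_j$ be the points probed in round $j$.
Let $\tau_j$ be the \emph{transcript} after round $j$: it lists $z$, the points probed so far, and the answers.
The polynomials consistent with $\tau_j$ form the affine subspace
\[ \Aff_j=p+K(Y_1\cup\dots\cup Y_j). \]
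We maintain the invariant that $\Phi(\cdot,z)$ has degree at most $d-j$ on $\Aff_j$.
It holds for $j=0$.
If it holds for some $j<d$, then Lemma~\ref{lem:drop} supplies $r$ points that make it hold for $j+1$, whatever the answers are.
The property required of these points is first-order in the points and $\tau_j$, so we can choose them as a semialgebraic function of $\tau_j$.
After round $d$, the map $\Phi(\cdot,z)$ is constant on $\Aff_d$.
\end{proof}

\begin{proof}[Proof of Claim 2]
We first make the procedure analytic near one input.
Regard each $\tau_j$ and $Y_j$ as a semialgebraic function of $(p,z)$.
Choose a point $(p_0,z_0)$ near which all of them are analytic and every $\tau_j$ has constant rank.
The rank theorem gives an analytic map $\sigma_j$, defined near $\tau_j(p_0,z_0)$ and sending that point to $(p_0,z_0)$, such that $\tau_j\circ\sigma_j\circ\tau_j=\tau_j$ near $(p_0,z_0)$.
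Put $g_j=Y_{j+1}\circ\sigma_j$ for $j<d$, and $g_d=\Phi\circ\sigma_d$.
These maps are analytic.
By Claim 1, $Y_{j+1}$ depends only on $\tau_j$ and $\Phi$ depends only on $\tau_d$.
So, near $(p_0,z_0)$,
\[ Y_{j+1}=g_j\circ\tau_j \qquad\text{and}\qquad \Phi=g_d\circ\tau_d. \]

Next we extend to all inputs, in the manner of Strassen's elimination of divisions~\cite{strassen-division}.
Given any $(p,z)$, consider the analytic procedure on the input
\[ p_\varepsilon=p_0+\varepsilon(p-p_0),\qquad z_\varepsilon=z_0+\varepsilon(z-z_0), \]
on which it is correct for small $\varepsilon$.
We compute the Taylor coefficients in $\varepsilon$, up to order $d$, of every quantity in it.
The constant terms do not depend on $(p,z)$.
Each $g_j$ therefore acts on the other coefficients by a fixed polynomial map, obtained from its Taylor expansion.

It remains to expand a probe of $p_\varepsilon$ at a point $y(\varepsilon)$.
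The terms involving $p_0$ are fixed polynomial arithmetic.
The term involving $p$ carries a factor $\varepsilon$, so we need $p(y(\varepsilon))$ and $\nabla p(y(\varepsilon))$ only up to order $d-1$.
Truncate $y(\varepsilon)$ to that order.
Both quantities become polynomials in $\varepsilon$ of degree at most $k(d-1)$.
We recover their coefficients by interpolation from $k(d-1)+1\le kd$ probes of $p$, taken at fixed numerical values of $\varepsilon$.

This computes the coefficients of $\Phi(p_\varepsilon,z_\varepsilon)$ up to order $d$, with at most $rd\cdot kd$ probes.
There are no higher coefficients, because $\Phi$ has degree at most $d$.
Their sum is therefore $\Phi(p,z)$.
\end{proof}

\section{Completeness}
\label{sec:completeness}

The two preceding sections combine to give our main result.

\begin{theorem}
\label{thm:main}
\textbf{Transposition is complete in bounded degree.}
Let $\Phi$ be an operation with overhead $c$ in Linear A with primitives $+,-,\times,\div,\sin,\cos,\exp$, and put $r=\lfloor2^{\kappa(c+1)}\rfloor$.
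Then:
\begin{enumerate}
\item If $\Phi$ is polynomial of degree $d$, it has a wrapper with at most $4rd^2$ calls.
\item If $\Phi(M,z)=\varphi(M)z$ with $\varphi$ linear, then
\[ \varphi(M)=\sum_{i=1}^rA_iMB_i+\sum_{i=1}^rC_iM^TD_i+\Lambda(MV,\,M^TU) \]
for some constant matrices $A_i,B_i,C_i,D_i$, constant matrices $U,V$ with $r$ columns, and a linear map $\Lambda$.
\item In general, fix $z$.
For every $M$ in a dense open subset of $\{M:(M,z)\in D\}$, there are vectors $a_1,b_1,\dots,a_r,b_r$ such that $\Phi(M',z)=\Phi(M,z)$ for all $M'$ near $M$ that satisfy $M'b_i=Mb_i$ and ${M'}^Ta_i=M^Ta_i$ for every $i$.
\end{enumerate}
\end{theorem}

By Claim 1 and Lemma~\ref{lem:easy}, a family of polynomial operations of bounded degree is work-preserving if and only if it has wrappers with a bounded number of calls.
Claim 2 shows the transpose appearing in the conclusion, although Definition~\ref{def:overhead} never mentions it.

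\begin{proof}[Proof of Claim 1]
Theorem~\ref{thm:rank} gives $\rho(\Phi)\le r$.
Apply Claim 2 of Theorem~\ref{thm:reconstruct} to the forms $a^TMb$, with $k=2$ and two calls per probe.
\end{proof}

\begin{proof}[Proof of Claim 2]
Define $G(u,z)$ by $\dotp{G(u,z)}{M}=u^T\varphi(M)z$.
It is bilinear in $(u,z)$.
Let its largest rank $\rho\le r$ be attained at $(u_0,z_0)$.
The form of the claim is unaffected by changes of basis in $\R^m$ and $\R^n$, so we may assume
\[ G=\begin{pmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{pmatrix},\qquad G(u_0,z_0)=\begin{pmatrix}I_\rho&0\\0&0\end{pmatrix}. \]
Near $(u_0,z_0)$ the block $G_{11}$ is invertible and $G$ has rank $\rho$, so $G_{22}=G_{21}G_{11}^{-1}G_{12}$.
Evaluate this at $(u_0+su,\,z_0+tz)$ and compare coefficients of $st$:
\[ G_{22}(u,z)=G_{21}(u,z_0)\,G_{12}(u_0,z)+G_{21}(u_0,z)\,G_{12}(u,z_0). \]
The first product is a sum of $\rho$ outer products, each of a column linear in $u$ with a row linear in $z$.
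Paired with $M$, these give terms $u^TA_iMB_iz$.
In the second product $u$ and $z$ change places, which gives terms $u^TC_iM^TD_iz$.
Subtracting all these terms from $\varphi$ leaves a linear map that vanishes whenever the first $\rho$ rows and columns of $M$ do.
It is therefore a linear function of those rows and columns.
Pad with zeros if $\rho<r$.
\end{proof}

\begin{proof}[Proof of Claim 3]
Put $\psi(M,u)=\dotp{u}{\Phi(M,z)}$.
On a dense open set of pairs $(M,u)$, both $\nabla_M\psi$ and the Hessian of $\psi$ have locally constant rank.
By Theorem~\ref{thm:rank} the first of these ranks is at most $r$.
A smooth matrix function of constant rank at most $r$ can locally be written as $\sum_{i\le r}a_ib_i^T$ with $a_i,b_i$ smooth.
So Lemma~\ref{lem:flat} applies at every such pair.
The projection of this set of pairs to $M$ is dense and open.
\end{proof}

\subsection{Einsums}

Rank is easy to compute, so particular operations can be classified by hand.
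Let $H$ be a directed multigraph with at least one edge, loops allowed, and with two marked vertices $s,t$, which may coincide.
Its \emph{einsum} on $n\times n$ matrices is
\[ \varphi_H(M)_{ij}=\sum_{\substack{\iota:\,V(H)\to\{1,\dots,n\}\\ \iota(s)=i,\ \iota(t)=j}}\ \prod_{(a,b)\in E(H)}M_{\iota(a)\iota(b)}. \]
Powers, the transpose, the diagonal part and the entrywise square are all of this form.

\begin{corollary}
Fix $H$, and let $n$ vary.
If $H$ is a forest when directions are ignored, then $\varphi_H$ is work-preserving.
Otherwise, counting loops and parallel edges as cycles, $\varphi_H$ requires overhead $\Omega(\log n)$.
\end{corollary}

\begin{proof}
In a forest, attach the vector $z$ to $t$, and the all-ones vector $\mathbf 1$ to every other vertex.
Repeatedly remove a leaf other than $s$: apply $M$ or $M^T$ to its vector, according to the direction of its edge, and multiply the answer entrywise into its neighbor's vector.
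When no edges remain, scale the vector at $s$ by the sum of the entries at each other remaining vertex.
This is a wrapper with one call per edge.

Otherwise, differentiate $\mathbf 1^T\varphi_H(M)\mathbf 1$ at $M=I$.
An edge $e=(a,b)$ contributes to entry $(i,j)$ the number of maps $\iota$ that are constant on each component of $H-e$ and have $\iota(a)=i$, $\iota(b)=j$.
If $H$ has $\gamma$ components, the contribution is $n^{\gamma-1}I$ when $e$ lies on a cycle, and $n^{\gamma-1}\mathbf 1\mathbf 1^T$ when it does not.
Some edge lies on a cycle, so the sum is positive definite and has rank $n$.
Apply Theorem~\ref{thm:rank}.
\end{proof}

The same test disposes of the other candidates from the introduction.
For the lower-triangular part, $u=z=\mathbf 1$ gives a unit triangular gradient.
For the partial transpose $\varphi(M)_{(i,j),(i',j')}=M_{(i,j'),(i',j)}$, with all four indices in the same range, $u=z=\sum_ie_{(i,i)}$ gives a permutation matrix.
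Both operations therefore require overhead $\Omega(\log n)$.

\section{Higher derivatives}
\label{sec:higher}

A new mode might still exist at second order or above, where derivatives are tensors.
We show that nested forward and reverse passes account for these as well.

Let $\Pol_k$ be the polynomials on $\R^n$ of degree at most $k$, where $k\ge1$.
Consider a scalar-valued non-linear program $f(x,y)$.
We differentiate with respect to $y\in\R^n$, and $x$ stands for any number of other inputs.
Let $j^kf(x,y)\in\Pol_k$ be the Taylor polynomial of $v\mapsto f(x,y+v)$ at $v=0$.

A \emph{differential operator of order $k$ and degree $d$} is a polynomial map $\Phi:\Pol_k\times\R^\ell\to\R^o$ of total degree at most $d$.
As before, we assume that it depends on its first argument.
It has \emph{overhead} $c$ if, for some $\beta$ and every $f$, there is a program of work at most $c\,\W[f]+\beta$ that returns $\Phi(j^kf(x,y),z)$ wherever $f$ is defined.

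A probe of $j^kf$ is ordinary AD.
Its value at $v$ is a fixed combination of the derivatives of $f$ in the direction $v$ up to order $k$, which $k$ nested forward passes compute.
One reverse pass over that computation gives the gradient in $v$.
A probe thus has overhead $2^{O(k)}$.

\begin{theorem}
\label{thm:higher}
\textbf{Forward and reverse mode are complete in bounded order and degree.}
With the primitives of Theorem~\ref{thm:main}, suppose a differential operator of order $k$ and degree $d$ has overhead $c$.
Then it can be computed from $z$ and constants by a fixed sequence of $+,-,\times$ and $d^2\,2^{O(k^2(c+1))}$ probes of $j^kf$.
This bound does not depend on $n$.
\end{theorem}

\begin{proof}
Fix $p_*$, $z_*$ and $u$, and let $\lambda(\delta)=\dotp{u}{\partial_p\Phi(p_*,z_*)\,\delta}$.
By Theorem~\ref{thm:reconstruct}, it suffices to show that $\lambda$ is an $r$-point functional with $r=2^{O(k^2(c+1))}$.
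Like any linear functional on $\Pol_k$, it can be written $\lambda(\delta)=(g(\partial)\delta)(0)$ for a polynomial $g$ of degree at most $k$.

We first bound the rank of the Hessian $\nabla^2g(\omega)$ at any $\omega\in\R^n$.
Given a division-free $n\times n$ program $P$, put
\[ f(\varepsilon,x,y)=p_*(y)+\varepsilon\,e^{\dotp{\omega}{y}}\,y^TM_P(x)\,y. \]
Its work is $\W[P]$ plus a constant.
At $y=0$ we have $g(\partial)e^{\dotp{\omega}{y}}=g(\omega)$.
Differentiating this twice in $\omega$ shows that $g(\partial)(y_iy_je^{\dotp{\omega}{y}})=\partial_i\partial_jg(\omega)$ there.
Hence
\[ \partial_\varepsilon\big|_{\varepsilon=0}\ \dotp{u}{\Phi(j^kf(\varepsilon,x,0),z_*)}=\dotp{\nabla^2g(\omega)}{M_P(x)}. \]
By Lemma~\ref{lem:extract}, the largest rank $\rho$ of $\nabla^2g$ is at most $2^{\kappa(c+1)}$.

Next we bound the dimension of the span $V$ of the values of $\nabla g$.
Take a point $\omega_0$ where the rank $\rho$ is attained, and a $\rho$-dimensional affine subspace $E$ through it that is complementary to $\ker\nabla^2g(\omega_0)$.
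By the rank theorem, every value that $\nabla g$ takes near $\omega_0$ is also taken on $E$.
Since $\nabla g$ is polynomial, those values already span $V$.
On $E$, the map $\nabla g$ has degree at most $k-1$ in $\rho$ variables, so its values are spanned by its at most $(\rho+1)^{k-1}$ vector coefficients.
Thus $\dim V\le(\rho+1)^{k-1}$.

The polynomial $g$ is invariant under translations orthogonal to $V$, so $g(\partial)$ differentiates only in directions in $V$.
Therefore $\lambda(\delta)$ depends only on the restriction of $\delta$ to $V$.
These restrictions form a space of dimension at most $(\dim V+1)^k\le(\rho+2)^{k^2}$, whose dual is spanned by point evaluations.
So $r=(\rho+2)^{k^2}$ suffices.
\end{proof}

\section{Related work}

The language, the cost model and the question are due to Radul et al.~\cite{yolo}.
The transposition principle itself is much older; see~\cite[Chapter 13]{bcs}, and De Sa et al.~\cite{desa} for its place in structured matrix computation.
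Libraries such as CoLA~\cite{cola} implement further operations by exploiting particular structure in an operator.
Our results concern operations that must work on every program, and do not restrict such special cases.

The closest earlier hardness result we know is that of Martens, Sutskever and Swersky~\cite{martens}, who reduce matrix multiplication to computing the diagonal of a Hessian.
There are also many lower bounds for individual problems when the matrix is accessible only through products with vectors~\cite{sun,derezinski,childs}.
These do not apply to a transformation that reads the code.
Theorem~\ref{thm:main} connects the two settings: for a polynomial operation of degree $d$, a lower bound of $q$ products with $M$ and $M^T$ implies overhead at least $\kappa^{-1}\log(q/4d^2)-1$.
We know of no earlier theorem that characterizes work-preserving operations in this generality.

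Most of the ingredients come from elsewhere.
The graph in Section~\ref{sec:rank} adapts Hesse's lower bound for shortcuts~\cite{hesse}.
Bounding complexity by a large determinant goes back to Morgenstern~\cite{morgenstern}, and working from the first two spectral moments of an incidence matrix follows Chazelle and Lvov~\cite{chazelle}.
In Lemma~\ref{lem:flat}, the first paragraph is the calculation behind Terracini's lemma on secant varieties.
The second is the classical fact that a gradient map of constant rank has flat fibers~\cite{hartman}.
Lowering the degree once per round is modeled on the arguments of Nisan and Smolensky (see~\cite{buhrman}) and of Midrijanis~\cite{midrijanis} for Boolean decision trees.
Claim 2 of Theorem~\ref{thm:main} is a relative of the classification of rank-one preservers~\cite{marcus}, and its proof uses the block expansion familiar from Flanders' theorem~\cite{flanders}.

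\section{Discussion and future work}

\textbf{Inversion.}
The operation $M^{-1}z$ has rank one, so Theorem~\ref{thm:rank} says nothing against it.
It also satisfies the conclusion of Claim 3 of Theorem~\ref{thm:main}, since one call verifies a proposed solution.
It is not polynomial, so Claim 1 does not apply.
Compositional methods for inverse-like operations have been studied~\cite{pearlmutter}.
Whether inversion is work-preserving on all programs remains open, as does the question of whether Claim 1 needs its dependence on the degree.

\textbf{The exponential gap.}
For a polynomial operation of bounded degree and rank $\rho$, we place the least overhead between $\Omega(\log\rho)$ and $O(\rho)$ as $\rho$ grows.
The logarithm comes entirely from Lemma~\ref{lem:trace}.
A stronger bound there would improve Theorems~\ref{thm:main} and~\ref{thm:higher} with no other change.
With our constants, the results are asymptotic and say little about any practical dimension.

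\textbf{The cost of the wrapper.}
We bound the number of calls, which is the part of the cost that grows with the program.
The arithmetic between calls is fixed once the operation and its dimensions are, but it may be expensive.
It would be useful to know whether an operation with $\beta=O(m+n)$ always has a wrapper that is nearly as cheap.

\textbf{Other primitives and approximation.}
Lemma~\ref{lem:freeze} fails if the logarithm is a primitive, because $\exp(N\ln x)$ computes $x^N$ in three steps.
Our lower bound also needs exact results, so it does not apply to stochastic estimators.
Theorem~\ref{thm:reconstruct} does not mention the language, and would carry over to any model in which high rank can be shown to be expensive.

\section{Conclusion}

Transposition gains an unbounded factor over calling a program as a black box.
We have shown that, for exact polynomial operations of bounded degree and with the primitives considered here, it is the only such gain needed to reach constant overhead.
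An operation that preserves work has gradients of low rank, and low rank lets us rebuild the operation from a bounded number of calls to the program and its transpose.
The same argument applies to derivatives of any fixed order.
Within these limits, whatever a compiler can compute at constant overhead, forward and reverse mode can too.

\begin{thebibliography}{99}

\bibitem{ax} J. Ax. On Schanuel's conjectures. \emph{Annals of Mathematics} 93 (1971), 252--268.

\bibitem{baur} W. Baur and V. Strassen. The complexity of partial derivatives. \emph{Theoretical Computer Science} 22 (1983), 317--330.

\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{buhrman} H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. \emph{Theoretical Computer Science} 288 (2002), 21--43.

\bibitem{bcs} P. B\"urgisser, M. Clausen, and M. A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.

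\bibitem{chazelle} B. Chazelle and A. Lvov. A trace bound for the hereditary discrepancy. \emph{Discrete \& Computational Geometry} 26 (2001), 221--231.

\bibitem{childs} A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679, 2026.

\bibitem{desa} C. De Sa, A. Gu, R. Puttagunta, C. R\'e, and A. Rudra. A two-pronged progress in structured dense matrix vector multiplication. \emph{SODA}, 2018. arXiv:1611.01569.

\bibitem{derezinski} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{dries} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{flanders} H. Flanders. On spaces of linear transformations with bounded rank. \emph{Journal of the London Mathematical Society} 37 (1962), 10--16.

\bibitem{hartman} P. Hartman and L. Nirenberg. On spherical image maps whose Jacobians do not change sign. \emph{American Journal of Mathematics} 81 (1959), 901--920.

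\bibitem{hesse} W. Hesse. Directed graphs requiring large numbers of shortcuts. \emph{SODA}, 2003.

\bibitem{marcus} M. Marcus and B. N. Moyls. Transformations on tensor product spaces. \emph{Pacific Journal of Mathematics} 9 (1959), 1215--1221.

\bibitem{martens} J. Martens, I. Sutskever, and K. Swersky. Estimating the Hessian by back-propagating curvature. \emph{ICML}, 2012.

\bibitem{midrijanis} G. Midrijanis. Exact quantum query complexity for total Boolean functions. arXiv:quant-ph/0403168, 2004.

\bibitem{morgenstern} J. Morgenstern. Note on a lower bound of the linear complexity of the fast Fourier transform. \emph{Journal of the ACM} 20 (1973), 305--306.

\bibitem{pearlmutter} B. A. Pearlmutter and J. M. Siskind. The mode of Null-A: compositional computation of a generalized inverse. arXiv:2609.38497, 2026.

\bibitem{cola} A. Potapczynski, M. Finzi, G. Pleiss, and A. G. Wilson. CoLA: exploiting compositional structure for automatic and efficient numerical linear algebra. \emph{NeurIPS}, 2023. arXiv:2309.03060.

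\bibitem{yolo} A. Radul, A. Paszke, R. Frostig, M. J. Johnson, and D. Maclaurin. You only linearize once: tangents transpose to gradients. \emph{Proceedings of the ACM on Programming Languages} 7, POPL (2023). arXiv:2204.10923.

\bibitem{strassen-degree} V. Strassen. Die Berechnungskomplexit\"at von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. \emph{Numerische Mathematik} 20 (1973), 238--251.

\bibitem{strassen-division} V. Strassen. Vermeidung von Divisionen. \emph{Journal f\"ur die reine und angewandte Mathematik} 264 (1973), 184--202.

\bibitem{sun} X. Sun, D. P. Woodruff, G. Yang, and J. Zhang. Querying a matrix through matrix-vector products. \emph{ICALP}, 2019.

\end{thebibliography}

\end{document}
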